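# Capacitated Survivable Network Design Reduces to a Single Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacitated survivable network design problem (Cap-SNDP) in undirected graphs. Each edge has a cost and a capacity and can be bought once. We want a cheapest subgraph in which the minimum cut between each pair $st$ is at least its requirement $r(st)$. Let $m$ be the number of edges and $k$ the largest requirement. It has been suggested, for this problem and for node-weighted SNDP, that the difficulty lies in the case of a single pair. We prove this for Cap-SNDP. A polynomial-time $\rho(m)$-approximation for one pair yields one for arbitrarily many pairs with ratio
$$\rho(O(m))\cdot 2^{O(\sqrt{\log m\log\log m})}\cdot\log^{O(1)}(2k).$$
All requirements are met in full and no capacity is violated. The proof rests on a theorem about the cost of maximum flows from each terminal to the other terminals, and we show that this theorem must lose a factor $2^{\Omega(\sqrt{\log m})}$. For node weights, we show that the multiroute-flow relaxation of Chekuri, Ene and Vakilian, which is exact for one pair, has integrality gap $\Omega(k)$ on graphs with $k^{O(1)}$ nodes.

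## 1 Introduction

An instance of Cap-SNDP is an undirected multigraph $G=(V,E)$ with $n$ nodes and $m$ edges, edge costs $c(e)\ge 0$, integer capacities $u(e)$, and an integer requirement $r(st)$ for each pair of nodes. A subgraph is feasible if, for every pair $st$, its minimum $s$-$t$ cut has capacity at least $r(st)$. We seek a feasible subgraph of minimum cost. We write $k=\max_{st}r(st)$. In the *single-pair* problem, also known as fixed-charge flow, only one requirement is positive.

With unit capacities the single-pair problem is min-cost flow, and Jain [12] gave a 2-approximation for many pairs. General capacities are much less understood. Goemans et al. [10] observed an $O(\min\{m,k\})$-approximation. Carr et al. [4] obtained better ratios for special topologies, and Chakrabarty et al. [5] obtained an $O(\log n)$-approximation when all pairs of nodes have the same requirement. The single-pair problem is already hard. It contains the group Steiner tree problem [11], and it is Label Cover hard [6]: for every fixed $\delta>0$ it has no $2^{\log^{1-\delta}n}$-approximation unless NP has quasi-polynomial time algorithms.

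Chekuri, Ene and Vakilian [7] met the same obstacle in node-weighted SNDP, where a node is paid for once however many paths use it. They located the difficulty in the single-pair problem and pointed out the parallel with Cap-SNDP. Their **Multiroute-LP** is built on this view. It minimizes $\sum_v w(v)x(v)$ subject to each pair $st$ having a distribution over tuples of $r(st)$ edge-disjoint paths that uses each node $v$ with probability at most $x(v)$. It is exact for one pair, and they bounded its integrality gap by $O(k\log n)$. Chakrabarty et al. [5] likewise suggested that one pair may capture the essential difficulty of Cap-SNDP.

This leads to the question that we address. *If we could solve the single-pair problem, could we solve the general one?* Handling the pairs of a maximum-requirement spanning tree one at a time loses a factor $n-1$. We are not aware of a better reduction in the literature.

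**Our Contribution:** For Cap-SNDP the answer is yes, up to a factor
$$\alpha=2^{O(\sqrt{\log m\log\log m})}\cdot\log^{O(1)}(2k).$$

**Theorem 1.** *Suppose that undirected single-pair Cap-SNDP has a polynomial-time $\rho(m)$-approximation, where $\rho$ is nondecreasing. Then undirected Cap-SNDP with arbitrary requirements has a polynomial-time approximation with ratio $\rho(O(m))\cdot 2^{O(\sqrt{\log m\log\log m})}\cdot\log^{O(1)}(2k)$. The reduction is deterministic.*

Thus, for polynomially bounded requirements and every $\gamma\ge0$, Cap-SNDP has an $m^{\gamma+o(1)}$-approximation if and only if its single-pair case does. For such requirements the loss is also far below the known hardness of the single-pair problem.

The main ingredient is structural. Let $\lambda_J(s,A)$ be the maximum flow value from a node $s$ to a node set $A$ in a graph $J$.

**Theorem 2.** *Let $J$ be an undirected graph with at most $m$ edges, nonnegative costs, and integer capacities at most $k$. Let $T$ be a set of at least two terminals. There are subgraphs $J_s\subseteq J$, for $s\in T$, such that*
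$$\lambda_{J_s}(s,T-s)=\lambda_J(s,T-s)\ \text{ for all } s\in T,\qquad \sum_{s\in T}c(J_s)\le\alpha\, c(J).$$

Here every terminal pays the full cost of every edge that it uses, however little flow it sends there. Our last theorem gives two limitations.

**Theorem 3.** *(a) The factor in Theorem 2 must be at least $2^{\Omega(\sqrt{\log m})}$ for infinitely many $m$, even when $k\le m$.*

*(b) For every $k\ge3$ there is a node-weighted SNDP instance with maximum requirement $k$ and $k^{O(1)}$ nodes on which **Multiroute-LP** has integrality gap greater than $(k-1)/4$.*

**Discussion and Related Work:** The augmentation framework of Williamson et al. [21], used in [7, 19], raises connectivity one unit at a time and so has $k$ phases. We instead measure progress by the largest ratio between the deficiency of a cut $S$ and $\sqrt{|S|}$, and we need only $O(\log nk)$ phases. By strict concavity, two nearly extremal cuts of similar size are almost equal or almost disjoint. The resulting classes play the role of the families of cores in Nutov's algorithm [19]. We encode a class, which may involve many pairs, as one single-pair instance. Theorem 2 bounds the total cost of these instances.

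For Theorem 2 we first preserve a small fraction of each flow value, by repeatedly sampling and rerouting. Related ideas appear in network design with uniform capacities [2, 15]. We then recover the exact values by cutting the flow paths into *spiders*. Spiders are due to Klein and Ravi [14], and our decomposition is inspired by that of Chuzhoy and Khanna [9]. We need spiders with many distinct terminals, and we obtain them fractionally from Scarf's lemma.

Theorem 1 is a reduction and does not by itself improve the ratio for Cap-SNDP. Theorem 3(a) limits Theorem 2, not every possible reduction. We leave open whether Theorem 1 extends to the prize-collecting problem.

**Organization:** Section 2 derives Theorem 1 from Theorem 2. Section 3 proves Theorem 2, and Section 4 proves Theorem 3.

## 2 Reducing Cap-SNDP to a single pair

We assume that the instance is feasible, that no node is isolated, and that all capacities are at most $k$. Let $d_H(S)$ be the capacity of the edges of $H$ with exactly one end in $S$. Every cut function $d$ satisfies
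$$d(S)+d(S')\ge d(S\cap S')+d(S\cup S'),\tag{1}$$
$$d(S)+d(S')\ge d(S-S')+d(S'-S).\tag{2}$$

We use Theorem 2 in the following form.

**Lemma 1.** *Let $J$ be a feasible solution. Let $T_1,\dots,T_p$ be disjoint nonempty node sets, and let $O_i=\bigcup_{l\ne i}T_l$. There are subgraphs $J_1,\dots,J_p$ of total cost at most $(\alpha+2)c(J)$ such that $d_{J_i}(S)\ge r(st)$ whenever $s\in S\cap T_i$, $t\notin S$ and $S\cap O_i=\emptyset$.*

*Proof.* If $p=1$, take $J_1=J$. Otherwise let $X_i\supseteq T_i$ be the inclusion-wise minimal minimum cut of $J$ between $T_i$ and $O_i$. By (2), the sets $X_i$ are disjoint.

Contract each $T_i$ and apply Theorem 2. This gives subgraphs $F_i$ in which every cut between $T_i$ and $O_i$ has capacity at least $d_J(X_i)$. Let $J_i$ consist of $F_i$ and all edges of $J$ with an end in $X_i$. The cost bound follows. For $S$ as in the statement, (1) gives
$$d_{J_i}(S)\ge d_{J_i}(S\cap X_i)+d_{J_i}(S\cup X_i)-d_{J_i}(X_i)\ge d_J(S\cap X_i)\ge r(st).\qquad\square$$

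**Chain instances.** A *chain instance* consists of a sequence of ordered pairs $(s_1,t_1),\dots,(s_q,t_q)$ and a node set $O$. A subgraph $F\subseteq G$ is feasible for it if $d_F(S)\ge r(s_it_i)$ for all $i$ and $S$ such that
$$s_1,\dots,s_i\in S,\qquad t_i,\dots,t_q\notin S,\qquad S\cap O=\emptyset.\tag{3}$$

**Lemma 2.** *A chain instance is equivalent to an undirected single-pair instance obtained from $G$ by adding $O(q+n)$ nodes and zero-cost edges and doubling the capacities.*

*Proof.* Add nodes $w_0,\dots,w_q$ and require $k$ units of flow from $w_0$ to $w_q$. We first use zero-cost directed arcs. For each $i$, add $w_{i-1}\to w_i$ with capacity $k-r(s_it_i)$. Add the following arcs with capacity $k$:
$$w_i\to w_{i-1},\qquad w_{i-1}\to s_i,\qquad t_i\to w_i,\qquad o\to w_q\ \ (o\in O).$$
The source sides of the cuts left by none of the latter arcs are exactly the sets $S\cup\{w_0,\dots,w_{i-1}\}$ for which (3) holds. Such a cut has capacity $k-r(s_it_i)+d_F(S)$. This proves the equivalence with arcs.

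We remove the arcs by a standard device. Replace an arc $x\to y$ of capacity $a$ by undirected edges $w_0y$, $yx$ and $xw_q$ of capacity $a/2$, and raise the requirement by $a/2$. These edges contribute $3a/2$ to a cut that the arc leaves, and $a/2$ to any other $w_0$-$w_q$ cut. Doubling all capacities and the requirement restores integrality. $\square$

### 2.1 The cuts of one phase

The algorithm maintains a subgraph $H$ and a number $\mu$ such that
$$r(st)-d_H(S)\le\mu\sqrt{|S|}\qquad\text{whenever } s\in S,\ t\notin S.\tag{4}$$
Initially $H$ is empty and $\mu=k$. A phase adds edges so that (4) holds with $0.999\mu$ in place of $\mu$. Once $\mu\sqrt n<1$, integrality implies that $H$ is feasible.

Fix $H$ and $\mu$ at the start of a phase, and fix a *scale* $\sigma\ge1$. A **triple** $X=(S,s,t)$ consists of a node set $S$ and nodes $s\in S$, $t\notin S$. Its **slack** is
$$w(X)=1+\frac{|S|}{\sigma}-\frac{2\,(r(st)-d_H(S))}{\mu\sqrt\sigma}.$$
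By (4),
$$w(X)\ge\bigl(1-\sqrt{|S|/\sigma}\bigr)^2\ge0.\tag{5}$$
A triple is **tight** if its slack is at most $1/400$, and **near-tight** if its slack is at most $1/200$. By (5), a near-tight triple has $0.86\sigma\le|S|\le1.15\sigma$. For given $s,t$, one minimum cut computation minimizes the slack, even when some nodes are forced into or out of $S$.

Let $X=(S,s,t)$ and $X'=(S',s',t')$. Write $X\preceq X'$ if $s\in S'$ and $t'\notin S$. In this case (1) gives
$$w(S\cap S',s,t)+w(S\cup S',s',t')\le w(X)+w(X').\tag{6}$$
The triples are *comparable* if $X\preceq X'$ or $X'\preceq X$. We also uncross in two other situations.

- **(A)** If $s\notin S'$ and $s'\notin S$, we form $(S-S',s,t)$ and $(S'-S,s',t')$.
- **(B)** If $t\in S'$ and $t'\in S$, we form $(S'-S,t,s)$ and $(S-S',t',s')$.

In either situation, (2) shows that the two new slacks sum to at most
$$w(X)+w(X')-2|S\cap S'|/\sigma.\tag{7}$$

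**Lemma 3.** *Let $X$ and $X'$ be near-tight. If they are comparable, then $|S\cap S'|\ge0.81\sigma$. Otherwise (A) or (B) holds, and $|S\cap S'|\le0.005\sigma$.*

*Proof.* The two size bounds follow from (5), (6) and (7). It remains to rule out incomparable triples for which neither (A) nor (B) holds.

Since (A) fails, we may assume by symmetry that $s\in S'$. Incomparability gives $t'\in S$. The failure of (B) gives $t\notin S'$, and incomparability then gives $s'\notin S$. So $Y=(S',s,t)$ and $Y'=(S,t',s')$ are triples, and $w(Y)+w(Y')=w(X)+w(X')\le0.01$.

Now $X\preceq Y$, so (5) and (6) give $|S\cap S'|\ge(1-\sqrt{0.015})^2\sigma>\sigma/2$. But $Y'$ and $X'$ satisfy (A), so (7) gives $|S\cap S'|\le0.0075\sigma$. This is a contradiction. $\square$

Comparability is therefore an equivalence relation on near-tight triples. Indeed, two sets that each share $0.81\sigma$ nodes with a set of size at most $1.15\sigma$ share at least $0.47\sigma$ nodes. We refer to the equivalence classes as **classes**.

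Triples with the same ordered pair $(s,t)$ are comparable. Call $(s,t)$ **active** if it occurs in a tight triple. Each active pair thus has a well-defined class.

**Lemma 4.** *Let $(s,t)$ be active. Apart from its own class, at most one class contains a tight triple whose set contains $s$.*

*Proof.* Let $X=(S,s,t)$ be tight, and let $X'=(S',s',t')$ be a tight triple of another class with $s\in S'$. By Lemma 3, (B) holds. By (7), the triple $(S'-S,t,s)$ is near-tight. Its set has at least $0.86\sigma$ nodes, all in $S'$, so it is in the class of $X'$. All near-tight triples with ordered pair $(t,s)$ lie in one class, which determines the class of $X'$. $\square$

We call this other class, if it exists, the **rival** of $(s,t)$. Active pairs, their classes and their rivals can all be found by minimum cut computations.

**Lemma 5.** *Let $\mathcal A$ be a nonempty set of active pairs from one class. In polynomial time we can find a sequence $(s_1,t_1),\dots,(s_q,t_q)$ of pairs from $\mathcal A$, with repetitions allowed and $q\le2n$, that has the following property. For every tight triple $(S,s,t)$ with $(s,t)\in\mathcal A$, there is an $i$ such that*
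$$r(s_it_i)\ge r(st),\qquad s_1,\dots,s_i\in S,\qquad t_i,\dots,t_q\notin S.$$

*Proof.* We use a recursive procedure with two node sets $(I,I')$ as arguments, starting from $(\emptyset,\emptyset)$. A call *considers* the tight triples $(S,s,t)$ with $(s,t)\in\mathcal A$, $I\subseteq S$ and $S\cap I'=\emptyset$. If there are none, it outputs nothing. Otherwise it picks among them a *pivot* $(S^*,s^*,t^*)$ of largest requirement. It outputs the sequence for $(I,I'+s^*)$, then $(s^*,t^*)$, and then the sequence for $(I+t^*,I')$.

The arguments grow strictly, so the recursion is finite. The calls that have a pivot form a binary tree. Number them $1,\dots,q$ in output order. A triple *belongs* to a call if the call considers it and its ordered pair is that of the pivot.

Follow a tight triple $(S,s,t)$ with $(s,t)\in\mathcal A$ down the tree. It is considered by a child call unless $s^*\in S$ and $t^*\notin S$. So it reaches a call where these two conditions hold. There $r(s^*t^*)\ge r(st)$, so $(S,s^*,t^*)$ is tight and belongs to that call. The required property now follows by comparing this triple with the other pivots, using the following claim.

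*Claim: if $X=(S,s,t)$ belongs to an earlier call than $X'=(S',s',t')$, then $X\preceq X'$.*

Near-tight triples of one class are comparable. Hence any two of them satisfy
$$s'\notin S\ \text{ or }\ t\in S'\quad\Longrightarrow\quad X\preceq X'.\tag{8}$$
This proves the claim when one call is an ancestor of the other.

Otherwise let $X^*=(S^*,s^*,t^*)$ be the pivot of their lowest common ancestor. Then $s^*\notin S$ and $t^*\in S'$, so $X\preceq X^*$ and $X^*\preceq X'$ by (8). By (6), both $(S^*\cap S',s^*,t^*)$ and $(S\cup S^*,s^*,t^*)$ are near-tight. They lie in the class of $X^*$. Applying (8) again gives
$$X\preceq(S^*\cap S',s^*,t^*),\qquad(S\cup S^*,s^*,t^*)\preceq X'.$$
The first relation gives $s\in S'$ and the second gives $t'\notin S$. This proves the claim.

It remains to bound $q$. Let $S_i$ be the set of the $i$th pivot. Of two consecutive calls, one is an ancestor of the other. If $i+1$ is the ancestor, then $s_{i+1}\notin S_i$, so $s_{i+1}\notin\{s_1,\dots,s_i\}$ by the claim. If $i$ is the ancestor, then $t_i\in S_{i+1}$, so $t_i\notin\{t_{i+1},\dots,t_q\}$. Each case occurs fewer than $n$ times. Hence $q\le 2n$, which also bounds the running time. $\square$

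### 2.2 Proof of Theorem 1

A phase handles the $O(\log n)$ scales $\sigma=1.01^{2j}\le n$, for $j=0,1,\dots$. All slacks refer to $H$ at the start of the phase.

At each scale, give the classes of active pairs distinct binary names of a common positive length $O(\log n)$. Each position and bit value defines a *batch*, which selects the classes having that bit in that position. The batch *keeps* an active pair if its class is selected and its rival, if any, is not. Every active pair is kept by some batch.

Consider one batch. Let $\mathcal A_1,\dots,\mathcal A_p$ be the nonempty sets of kept pairs of the selected classes. Put
$$T_i=\{s:(s,t)\in\mathcal A_i\},\qquad O_i=\bigcup_{l\neq i}T_l.$$
By the definition of rivals, the set of a tight triple with pair in $\mathcal A_i$ avoids $O_i$. In particular, the sets $T_i$ are disjoint. For each $i$, form the chain instance given by $O_i$ and the sequence of Lemma 5 for $\mathcal A_i$. Solve it by Lemma 2 and the single-pair algorithm, and buy the resulting edges of $G$.

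**Progress.** After the phase, every tight triple $(S,s,t)$ of every scale has cut capacity at least $r(st)$. Suppose that $r(st)-d_H(S)>0.999\mu\sqrt{|S|}$ at the start of the phase. Choose the scale for which $x=\sqrt{|S|/\sigma}$ lies in $[1,1.01)$. Then
$$w(S,s,t)<(1-x)^2+0.002x<1/400,$$
so the triple is tight. Hence (4) holds with $0.999\mu$ after the phase, and $O(\log nk)$ phases suffice.

**Cost.** Apply Lemma 1 to an optimal solution and the sets $T_i$ of a batch. The subgraph $J_i$ is feasible for the $i$th chain instance. The corresponding single-pair instance has $O(m)$ edges. So the batch costs at most $\rho(O(m))(\alpha+2)\,\mathrm{OPT}$. There are $O(\log^2n\cdot\log nk)$ batches in all, and Theorem 1 follows. $\square$

## 3 Cheap maximum flows for all terminals

This section proves Theorem 2. The algorithm uses that theorem only in its analysis, so the constructions here need not be efficient.

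**Preliminaries.** A flow is a nonnegatively weighted family of walks. Its *load* on an edge is the total weight traversing the edge, counted with multiplicity. Its *cost* is the total cost of the edges with positive load. We ignore isolated nodes. We use five known results about multigraphs and hypergraphs.

- **Splitting off** [18]. If all degrees are even, the edges at a node $v$ can be paired, and each pair $xv,vy$ replaced by $xy$, without changing the edge-connectivity between any two other nodes.
- **Path packing** [8, 17]. If all degrees are even and $T$ is a terminal set, there are edge-disjoint paths, each joining two distinct terminals and having no interior terminal, such that each $s\in T$ is an end of exactly $\lambda(s,T-s)$ paths.
- **Sampling** [13]. There is a constant $C_0\ge 2$ with the following property. Give the edges of a multigraph on at most $N$ nodes independent random weights in $[0,1]$. If every cut has expected weight at least $C_0\ln N$, then with positive probability every cut is within a factor $1\pm\frac12$ of its expectation.
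- **Routing** [3, 16, 20]. Let $Y$ and $Z$ be multigraphs on the same set of at most $N$ nodes, with $d_Y\le\gamma\, d_Z$ and $\gamma\ge1$. The ends of each edge of $Y$ can be joined by a path in $Z$ so that each edge of $Z$ is used $O(\gamma\log N)$ times. This is the flow-cut gap theorem followed by randomized rounding, with parallel edges treated together.
- **Stable fractional matchings** [1]. Consider a finite hypergraph, possibly with repeated hyperedges, in which each vertex linearly ranks the hyperedges containing it. There are weights $x\ge0$ on the hyperedges, summing to at most 1 at each vertex, such that every hyperedge $\tau$ has a vertex at which the hyperedges ranked at least as high as $\tau$ have total weight 1.

### 3.1 Preserving a fraction of each flow

In this subsection capacities are positive reals, and $M\ge16$ is an upper bound on the number of edges.

**Lemma 6.** *There is $\beta_0=2^{O(\sqrt{\log M\log\log M})}$ such that the following holds. Suppose that $|T|\ge2$ and every two terminals have connectivity at least $R>0$ in $J$. Then there are subgraphs $J_s$, for $s\in T$, with $\lambda_{J_s}(s,T-s)\ge R/\beta_0$ and $\sum_sc(J_s)\le\beta_0\,c(J)$.*

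*Proof.* Let
$$N=2M,\qquad L=\bigl\lceil\sqrt{\log M/\log\log M}\,\bigr\rceil,\qquad D=\bigl\lceil\max\{M^{1/L},\,C_0\ln N\}\bigr\rceil.$$
Scale the capacities $u$ so that $R=2D^L$.

We construct capacitated graphs $W_0,\dots,W_L$ on the nodes of $J$. Each edge $\omega$ of $W_i$ has an associated unit flow in $J$ between its ends, with load vector $f_\omega$. The cost of $\omega$ is the cost of this flow. An edge is either an *original* edge of $J$, whose flow is the edge itself, or a *link*. Each edge of $J$ occurs at most once as an original edge.

For a suitable $q=O(\log^2M)$ with $q\ge10$, we maintain four properties.

1. Every two terminals have connectivity at least $D^L$ in $W_i$.
2. Capacities are positive multiples of $D^i$, and links have capacity exactly $D^i$.
3. $\sum_\omega\mathrm{cap}(\omega)f_\omega\le q^iu$.
4. The links have total cost at most $q^iD\,c(J)$.

To obtain $W_0$, round the capacities of $J$ down and delete those that become zero. Each cut loses at most $M\le D^L$.

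Let $i<L$, and measure capacities in units of $D^i$. We construct $W_{i+1}$ in four steps.

*Trimming.* Decrease capacities one unit at a time, deleting edges of capacity zero, for as long as property 1 is preserved. Let $a(\omega)$ be the remaining capacity of $\omega$. Each remaining edge lies in a minimum cut between two terminals, so an acyclic maximum flow between them saturates it. Each end of $\omega$ is therefore a terminal or has connectivity at least $a(\omega)$ to a terminal.

Call $\omega$ *big* if $a(\omega)\ge D$. Big edges are original. Let $A$ consist of $T$ and the ends of the big edges. The terminals have connectivity at least $D^{L-i}\ge D$, so every two nodes of $A$ have connectivity at least $D$.

*Splitting.* Replace each $\omega$ by $2a(\omega)$ unit edges, split off all nodes outside $A$, and discard loops. The copies of big edges are untouched. Let $\Gamma$ be the set of the other resulting edges. Let $Z$ be the multigraph on $A$ formed by $\Gamma$ and $2D$ copies of each big edge. It is $2D$-edge-connected.

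*Sampling.* Let $p=C_0\ln N/D$. Give each edge of $\Gamma$ weight 1 with probability $p$ and weight 0 otherwise. Give the other edges of $Z$ weight $p$. The sampling theorem yields $Y\subseteq\Gamma$ such that
$$|d_Y(S)-p\,d_\Gamma(S)|\le\tfrac p2\,d_Z(S)\qquad\text{for all }S\subseteq A.\tag{9}$$
The links of $W_{i+1}$ are the edges of $Y$, each with capacity $D$. Its original edges are the big edges, with capacities $4a(\omega)$ rounded up to multiples of $D$. This gives property 2.

Suppose that $b$ big edges cross $S$. Since $D\ge2/p$, (9) gives
$$D\,d_Y(S)\ge2d_\Gamma(S)-d_Z(S)=d_\Gamma(S)-2Db.$$
Each big edge has new capacity at least $2a(\omega)+2D$. So every cut is at least as large as it was just after splitting off, which gives property 1.

*Routing.* By (9), $D\,d_Y\le O(\log N)\,d_Z$. Apply the routing theorem to $D$ copies of each edge of $Y$. Each new link receives $D$ paths in $Z$, and each edge of $Z$ is used $O(\log^2N)$ times.

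Undo the splitting. The paths become walks in $W_i$ that use each $\omega$ at most $\frac q2\min\{a(\omega),D\}$ times in total. Expand these walks using the flows associated with their edges. The flow of a new link is the average over its $D$ walks.

The new links contribute at most $\frac q2q^iu$ to the sum in property 3, and the big edges contribute at most $5q^iu$. The new links cost at most $\frac q2(q^iD+D)\,c(J)$. This gives properties 3 and 4.

Finally, take a tree in $W_L$ containing $T$, and order the terminals cyclically by a depth-first traversal. Join each $s$ to the next terminal by the tree path. Each tree edge is used at most twice. Let $J_s$ be the union of the supports of the flows along the path of $s$.

By properties 2 and 3, sending $D^L$ units along this path has load at most $q^Lu$. So $\lambda_{J_s}(s,T-s)\ge R/(2q^L)$. The total cost is at most $2(q^LD+1)c(J)$. We may take $\beta_0=4q^LD$. $\square$

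**Lemma 7.** *There is $\beta=2^{O(\sqrt{\log M\log\log M})}$ such that the following holds. Let $P\subseteq T$, and suppose that the values $\lambda_J(s,T-s)$ for $s\in P$ are positive and within a factor $\Delta$ of one another. Then there are subgraphs $J_s$, for $s\in P$, with*
$$\lambda_{J_s}(s,T-s)\ge\lambda_J(s,T-s)/\beta,\qquad\sum_{s\in P}c(J_s)\le\beta\log(2\Delta)\,c(J).$$

*Proof.* Splitting $P$ into $O(\log2\Delta)$ groups, we may assume that all the values lie in $[R,2R)$. Contract $T-P$ to one node if it is nonempty. Mark this node and the nodes of $P$.

Start with a single piece containing all nodes. While the graph induced by some piece has a cut of capacity less than $R/8$ separating two marked nodes, split the piece along that cut. There are at most $|P|$ splits, so the edges between pieces have total capacity at most $|P|R/8$.

If $s\in P$ is the only marked node of its piece, that piece has boundary capacity at least $R$. Hence there are at most $|P|/4$ such nodes. Apply Lemma 6 inside every piece that has at least two marked nodes. This gives at least three quarters of $P$ a flow of value $R/(8\beta_0)$, at total cost at most $\beta_0c(J)$.

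Repeat in the original graph with the unserved part of $P$. After $O(\log M)$ repetitions all of $P$ is served. $\square$

### 3.2 Recovering the full flow

Let $J$ and $T$ be as in Theorem 2. Put $h=\lceil\log_2|T|\rceil$ and $\varepsilon=1/(2h)$, and give the terminals distinct $h$-bit names. In the next lemma a terminal may use its own paths fully, but only an $\varepsilon$ fraction of the other paths.

**Lemma 8.** *Let $\mathcal P$ be a family of at most $2mk$ directed paths in $J$, each joining distinct terminals and having no interior terminal. Suppose that $n_s$ paths start at $s$, and that $\ell_s(e)$ of these use $e$. There are flows $g_s$ from $s$ to $T-s$ such that $g_s$ has value at least $n_s-\varepsilon$ and load at most*
$$\ell_s+\varepsilon\sum_{t\ne s}\ell_t.$$
*The costs of these flows sum to at most $2^{O(\sqrt{\log m\log\log m})}\log^{O(1)}(2k)\,c(J)$.*

*Proof.* Take $\beta$ from Lemma 7 with $M=16m^2$. Let $I=\lceil4\beta\ln(2mk/\varepsilon)\rceil$, and let $K$ be the least power of two that is at least $I(h+2)/\varepsilon$.

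**Spiders.** A *spider* consists of a nonterminal node $v$, its *center*, and $K$ paths of $\mathcal P$ through $v$ that start at distinct terminals. Regard the paths as vertices and the spiders as hyperedges. Each path ranks spiders with earlier centers higher, breaking ties arbitrarily. Let $x$ be a stable fractional matching.

Say that a path *continues past* one of its nodes $v$ if its spiders centered at or before $v$ have total weight less than 1. The paths continuing past a nonterminal $v$ start at fewer than $K$ distinct terminals. Otherwise $K$ of them would form a spider that violates stability.

Let $E_s$ be the set of edges $vv'$ such that some path starting at $s$ goes from $v$ to $v'$ and continues past $v$. Each edge lies in at most $2K$ of these sets, so
$$\sum_sc(E_s)\le2K\,c(J).\tag{10}$$

Along each path starting at $s$, send $x(\tau)$ units to the center of each spider $\tau$ containing the path. Send the rest of its one unit to the end of the path. This uses only $E_s$ and has load at most $\ell_s$. Let $b_s^0(v)$ be the amount that stops at a center $v$. It remains to forward these amounts to $T-s$.

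We do so in $I$ iterations. Let $b_s(v)\le b^0_s(v)$ be the amount not yet forwarded, and let $\Phi_s=\sum_vb_s(v)$.

**Colorings.** Read the name of each terminal as the coefficients of a polynomial of degree less than $h$ over the field with $K$ elements. Evaluation at a field element colors $T$ with $K$ colors. Two terminals have the same color in at most $h$ of these $K$ colorings.

**One iteration.** For every coloring and every color class $C$, build a graph $\hat J$ from the current amounts $b$. It has three kinds of edges.

- The *base* is a copy of $J$ with capacities $\sum_{t\notin C}\ell_t/(K-1)$.
- Each $s\in C$ has a *private copy* of $E_s$ on new nodes, with capacities $\ell_s$. Let $\hat s$ be its copy of $s$.
- For $s\in C$, a zero-cost *connector* of capacity $b_s(v)$ joins the private copy of $v$ to the base node $v$.

Copies of an edge keep its cost, and edges of capacity zero are omitted. The terminals of $\hat J$ are the nodes $\hat s$ and the base nodes of $T-C$. The graph has at most $M$ edges. By (10), it costs at most $(2K+1)c(J)$.

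Let $\hat\lambda_s$ be the maximum flow value from $\hat s$ to the other terminals of $\hat J$. The connectors show that $\hat\lambda_s\le\Phi_s$.

For a lower bound, consider each spider $\tau$ of positive weight that contains a path starting at $s$, and let $v$ be its center. Send $x(\tau)b_s(v)/b^0_s(v)$ units along the private copy of that path to $v$, and then across the connector. Divide this amount equally among the other $K-1$ paths of $\tau$. Discard the shares of paths that start in $C$. Send each remaining share backward along its path in the base.

Each base path receives at most $1/(K-1)$ in total, so this flow is feasible. Each share is discarded in at most an $h/K\le1/2$ fraction of the colorings. Hence the average of $\hat\lambda_s$ over the colorings is at least $\Phi_s/2$.

In each $\hat J$, apply Lemma 7 to the nodes $\hat s$ with $\Phi_s>\varepsilon$ and $\hat\lambda_s\ge\Phi_s/4$. Here $\Delta\le8mk/\varepsilon$. Each such node gets a feasible flow of value $\hat\lambda_s/\beta$.

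Keep only the part of each flow path after it leaves the private copy of $s$ for the last time, and project it to $J$. The result forwards at most $b_s(v)$ from each center $v$, ends in $T-s$, and has load at most
$$\sum_{t\in C-s}\ell_t+\frac1{K-1}\sum_{t\notin C}\ell_t.$$
Average these flows over the $K$ colorings, counting zero for a coloring in which $\hat s$ was not served. Subtract the forwarded amounts from $b_s$.

If $\Phi_s>\varepsilon$, the iteration forwards at least $(\Phi_s/2-\Phi_s/4)/\beta=\Phi_s/(4\beta)$. The load that it adds for $s$ is at most
$$\Bigl(\frac hK+\frac1{K-1}\Bigr)\sum_{t\ne s}\ell_t\le\frac\varepsilon I\sum_{t\ne s}\ell_t.$$
It uses at most $K^2$ auxiliary graphs. Its cost, summed over all terminals, is therefore at most $K^2(2K+1)\beta\log(16mk/\varepsilon)\,c(J)$.

**Conclusion.** Initially $\Phi_s\le2mk$, so after $I$ iterations $\Phi_s\le\varepsilon$. Discard the flow that was never forwarded. What remains is a flow $g_s$ with the required value and load. By (10) and the choice of $I$ and $K$, the total cost is $(\beta\log(2mk))^{O(1)}c(J)$. $\square$

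*Proof of Theorem 2.* Replace each edge $e$ by $2u(e)$ parallel edges and apply the path packing theorem. We obtain at most $2mk$ paths. At most $2u(e)$ of them use $e$, and exactly $2\lambda_J(s,T-s)$ have $s$ as an end.

Take both orientations of every path and divide them into $2h$ families. A path from $s$ to $t$ goes into family $(i,b)$, where $i$ is the first position at which their names differ and $b$ is the $i$th bit of $s$. Within a family, no terminal is both a start and a finish, and no path occurs in both orientations.

Apply Lemma 8 to each family. For each $s$, add up its flows from the families in which it starts a path, and let $J_s$ be the support of the sum. The subgraphs have the required total cost.

Suppose that $a$ paths through $e$ have $s$ as an end and $a'$ paths through $e$ do not. In the families used for $s$, a path that starts at another terminal does not have $s$ as an end. So the load on $e$ is at most
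$$a+2h\varepsilon a'=a+a'\le2u(e).$$
The value of the sum is at least $2\lambda_J(s,T-s)-1$. Halving it gives $\lambda_{J_s}(s,T-s)\ge\lambda_J(s,T-s)-\frac12$. Both flow values are integers and $J_s\subseteq J$, so they are equal. $\square$

## 4 Lower bounds

### 4.1 The factor in Theorem 2

We prove Theorem 3(a). Fix $h\ge1$ and a field $\mathbb F$ of size $X=2^{3h}$. We build graphs $G_0,\dots,G_h$. The graph $G_i$ has one *port* for each polynomial of degree at most $i$ over $\mathbb F$. A port is a pendant edge with capacity and cost $X^i$.

The graph $G_0$ is a star with $X$ edges. To build $G_{i+1}$, take $X^2$ copies of $G_i$, indexed by $\mathbb F^2$. For each polynomial $p$ of degree at most $i+1$, create a node $v_p$ with a new port. For every $a\in\mathbb F$, identify $v_p$ with the outer end of port $(p(z)-p(a))/(z-a)$ in copy $(a,p(a))$. We call these $X$ old ports the *children* of $p$. Each old port is a child of exactly one polynomial.

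The graph $G_h$ has $m=\Theta(X^{2h+1})=2^{\Theta(h^2)}$ edges, capacities at most $X^h\le m$, and cost $(h+1)X^{2h+1}$. Its terminals are the outer ends of its $X^{h+1}$ ports. By induction, any port can send its full capacity to the other ports, by sending the full capacity of each child into that child's copy. So $\lambda(s,T-s)=X^h$ for every terminal.

Consider an ordinary feasible flow in $G_i$ that is conserved except at the outer ends of the ports. Its *traffic* is the sum of its absolute values on the ports.

**Lemma 9.** *If such a flow uses at most $2^h$ ports, its traffic is at most $\theta_i=2^{-i}+2^{1-h}$ times its cost.*

*Proof.* This is clear for $i=0$. Consider $G_{i+1}$, and let $P$ be the set of polynomials whose ports are used. The flow on a port is at most the total flow on its children.

Distinct polynomials agree at no more than $h$ points. So at most $h2^h$ children of a given $p\in P$ share their copy with a child of another member of $P$. These children carry at most $h2^hX^i\le2^{-h}X^{i+1}$, which is $2^{-h}$ times the cost of port $p$.

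Every remaining child of a member of $P$ is the only such child in its copy. There are two cases.

- The flow uses at most $2^h$ ports of the copy. By conservation the child carries at most half of the copy's traffic, hence at most $\theta_i/2$ times the cost in the copy.
- The flow uses more than $2^h$ ports of the copy. The child carries at most $X^i$, which is at most $2^{-h}\le\theta_i/2$ times the cost in the copy.

Summing gives the factor $\theta_i/2+2^{-h}=\theta_{i+1}$. $\square$

A flow of value $X^h$ from one terminal to the others has traffic $2X^h$. Either it uses more than $2^h$ ports or Lemma 9 applies. In both cases it costs at least $\frac232^hX^h$. Summing over the terminals gives at least
$$\frac{2^{h+1}}{3(h+1)}\,c(G_h)=2^{\Omega(\sqrt{\log m})}\,c(G_h).\qquad\square$$

### 4.2 Integrality gap of Multiroute-LP

We prove Theorem 3(b). Let $L=k^9$. Take a root and terminals $s_1,\dots,s_k$, all of weight zero. Each terminal has one edge to the root and requires $k$ edge-disjoint paths to it.

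For each $i$, add $L$ nodes $(i,a)$ of weight one, each joined to $s_i$ by $k$ parallel edges. These edges can be subdivided by zero-weight nodes to make the graph simple. For every $i<j$, add an independent uniformly random perfect matching between the nodes $(i,\cdot)$ and $(j,\cdot)$.

**Fractional solution.** Each $a$ gives a tuple of $k$ edge-disjoint paths for $s_i$. One path is the direct edge. For each $j\ne i$, another passes through $(i,a)$, its partner among the nodes $(j,\cdot)$, and $s_j$. Every node of weight one lies in exactly one of the $L$ tuples for $s_i$. Choosing $a$ uniformly shows that $x=1/L$ on these nodes is feasible. The LP value is at most $k$.

**Integral solutions.** The cut around $s_i$ and the nodes $(i,\cdot)$ shows that a solution contains at least $k-1$ matching edges at those nodes. So its weight-one nodes span at least $k(k-1)/2$ matching edges.

Let $y=\lfloor k(k-1)/4\rfloor$. Any $2y$ prescribed matching edges are all present with probability at most $(2/L)^{2y}$. The probability that some $y$ nodes of weight one span $2y$ matching edges is therefore at most
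$$(kL)^y\,(y^2)^{2y}\,(2/L)^{2y}=(4ky^4/L)^y<1.$$
Fix matchings for which this does not happen. Every solution then has weight at least $y+1>k(k-1)/4$, and the gap exceeds $(k-1)/4$. $\square$
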